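# Relation between PLS regression and linear Krylov estimators in terms of the number of components

Claude

*Autonomous unpublished manuscript*

## Summary

Partial least squares (PLS) regression combines the vectors of a Krylov sequence with coefficients fitted to the response, which makes it a nonlinear estimator. We ask how many components this nonlinearity saves with respect to the best non-random coefficients. In the Gaussian linear model, for every design and every vector of regression coefficients, a linear estimator with $2L-1$ terms is as close in mean square to ordinary least squares (OLS) as PLS with $L$ components, up to an absolute constant. The factor two is optimal. More precisely, for $1\le m\le L$, the largest possible ratio between the mean squared distances, when $2L-m$ terms are allowed, is of exact order $m$. For the prediction risk, $5L$ terms always suffice, and no multiple of $L$ smaller than two does. The constants do not depend on the dimension, the eigenvalues, the signal-to-noise ratio or $L$.

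## 1 Introduction

PLS regression with $L$ components is least squares restricted to the span of $\mathbf X^\top\mathbf y,\ \Sigma\mathbf X^\top\mathbf y,\dots,\Sigma^{L-1}\mathbf X^\top\mathbf y$, where $\Sigma=\mathbf X^\top\mathbf X$ (Helland, 1988). It is also the $L$-th iterate of conjugate gradients (Phatak & de Hoog, 2002). The response enters twice: through the Krylov vectors, and through the coefficients that combine them. If these coefficients are fixed in advance, the estimator is linear in $\mathbf y$, and its bias and variance are explicit.

Del Val, Berrendero and Suárez (2023) bound the normalized squared distance between PLS and OLS by a quantity $C_L$ computed from the moments of the eigenvalues of $\Sigma$. Their proof replaces the PLS polynomial by one that ignores the response, so a linear estimator satisfies the same bound. Nevertheless, in their experiments the bound follows the actual distance as $L$ grows. This suggests the question studied here: *how many components does PLS save by fitting its coefficients to the response?*

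Earlier work covers particular regimes. For the worst right-hand side, conjugate gradients does no better than a fixed polynomial (Greenbaum, 1979). Dereziński, Epperly and Meyer (2026) and Shamir (2026) prove lower bounds for adaptive solvers on spectra constructed to be hard. Pedregosa and Scieur (2020) derive the method with fixed coefficients that is optimal on average. Their class excludes conjugate gradients, but they observe similar performance under the Marchenko–Pastur law. For large sample covariance matrices, conjugate gradients is asymptotically deterministic (Deift & Trogdon, 2021; Paquette & Trogdon, 2023).

In statistics, Blazère, Gamboa and Loubes (2014) and Castelli, Gannaz and Marteau (2024) compare PLS with its noise-free version when the signal is strong enough. Hucker, Reiß and Stark (2025) bound its risk from above by that of gradient flow, with a constant that depends on the spectrum. Lu, Goodhill and Hu (2026) estimate the best Krylov coefficients in proportional asymptotics. We know of no earlier bound on the advantage of PLS over linear Krylov estimators that holds in every regression problem with absolute constants.

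The difficulty is that PLS can exploit principal directions in which the response happens to be small, by letting its polynomial be large there. With equal numbers of components, it can gain a factor of order $L$ in this way. We show that only eigenvalues of high leverage can be exploited, and that one further polynomial of degree less than $L$ neutralizes all of them.

Section 2 defines the estimators, and Section 3 treats polynomial fitting with random weights. Sections 4 and 5 compare the estimators in terms of the distance to OLS and of the prediction risk. Extremal designs are constructed in Section 6, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Partial least squares and linear Krylov estimators

Let $\mathbf y=\mathbf X\beta+\epsilon$, where $\mathbf X\in\mathbb R^{N\times D}$ is fixed and has rank $D$, and $\epsilon\sim N(0,\sigma^2\mathbf I)$. Let $(\lambda_d,\mathbf u_d)$ be the eigenpairs of $\Sigma$, and write $\|\mathbf a\|_\Sigma^2=\mathbf a^\top\Sigma\mathbf a$. The coordinates
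$$z_d=\sqrt{\lambda_d}\,\mathbf u_d^\top\hat\beta_{\rm OLS}$$
are independent $N(\theta_d,\sigma^2)$ variables, with $\theta_d=\sqrt{\lambda_d}\,\mathbf u_d^\top\beta$. Put $s_d=\mathbb Ez_d^2$.

Let $\Omega_n$ be the set of polynomials $Q$ of degree at most $n$ with $Q(0)=1$. The Krylov subspace of order $n$ consists of the vectors $\hat\beta_Q=(\mathbf I-Q(\Sigma))\hat\beta_{\rm OLS}$ with $Q\in\Omega_n$. PLS uses the polynomial $\hat Q\in\Omega_L$ that minimizes
$$\|\hat\beta_Q-\hat\beta_{\rm OLS}\|_\Sigma^2=\sum_dz_d^2Q(\lambda_d)^2$$
(del Val et al., 2023, Section 4).

**Definition 1.** A *linear Krylov estimator of order $n$* is an estimator $\hat\beta_Q$ with $Q\in\Omega_n$ non-random.

As with optimally tuned ridge regression, the best such estimator is an oracle: $Q$ may depend on $\mathbf X$, $\beta$ and $\sigma$, but not on $\mathbf y$. The mean squared distances to OLS of PLS and of the best linear Krylov estimator are
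$$\Delta_L=\mathbb E\min_{Q\in\Omega_L}\sum_dz_d^2Q(\lambda_d)^2,\qquad \Delta_n^{\rm lin}=\min_{Q\in\Omega_n}\sum_ds_dQ(\lambda_d)^2.\tag{1}$$
For the prediction risk $\mathbb E\|\hat\beta-\beta\|_\Sigma^2$, the corresponding quantities are
$$R_L=\mathbb E\sum_d\big(z_d-\theta_d-z_d\hat Q(\lambda_d)\big)^2,\qquad R_n^{\rm lin}=\min_{Q\in\Omega_n}\sum_d\big[\theta_d^2Q(\lambda_d)^2+\sigma^2(1-Q(\lambda_d))^2\big].$$

If $\Sigma$ has at most $L$ distinct eigenvalues, PLS equals OLS, which is then a linear Krylov estimator of order $L$. Theorems 1 and 2 below are trivial in that case. **We therefore assume that there are more than $L$ distinct eigenvalues.** The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. The symbols $g,g_1,g_2,\dots$ denote independent standard normal variables.

## 3 Polynomial fitting with random weights

For weights $w_d\ge0$, targets $b_d\in\mathbb R$ and a penalty $\delta\ge0$, define
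$$\Phi_\delta(w,b)=\min_{Q\in\Omega_L}\sum_d\big[w_d(Q(\lambda_d)-b_d)^2+\delta(Q(\lambda_d)-1)^2\big],$$
with minimizer $Q^w$. We take $\delta=0$ only when all the weights are positive. In particular, $\Delta_L=\mathbb E\Phi_0(z^2,0)$. For integrable weights, dominated convergence gives $\mathbb E\Phi_\delta\to\mathbb E\Phi_0$ as $\delta\downarrow0$.

Let $V$ be the $L$-dimensional space of polynomials of degree at most $L$ that vanish at zero, with norm $\|v\|_w^2=\sum_d(w_d+\delta)v(\lambda_d)^2$. Let $\Gamma_w$ be its reproducing kernel. The diagonal
$$\Gamma_w(t,t)=\max\{v(t)^2:v\in V,\ \|v\|_w\le1\}$$
is non-increasing in $\delta$ and in each weight. The *leverage* of coordinate $d$ is $h_d(w)=w_d\Gamma_w(\lambda_d,\lambda_d)$. The leverages sum to at most $L$.

Let $\tau_d(w)$ and $q_d$ be the values of $\Gamma_w(\lambda_d,\lambda_d)$ and $Q^w(\lambda_d)-b_d$ when $w_d$ is replaced by zero. Neither depends on $w_d$, and the Sherman–Morrison formula gives
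$$\Gamma_w(\lambda_d,\lambda_d)=\frac{\tau_d}{1+w_d\tau_d},\qquad Q^w(\lambda_d)-b_d=\frac{q_d}{1+w_d\tau_d}.\tag{2}$$

Clearly $\mathbb E\Phi_0(w,b)\le\Phi_0(\mathbb Ew,b)$. The next two propositions are partial converses. The first applies when the random weights have moderate leverage.

**Proposition 1.** *Let $\delta>0$ and $\nu_1,\dots,\nu_D>0$, and let $J$ be a set of indices on which $h_d(\nu)\le2/5$. For $d\in J$, let $w_d=\nu_d(\mu_d+g_d)^2$, with arbitrary $\mu_d\in\mathbb R$. For $d\notin J$, let $w_d\ge\nu_d$ be non-random. Then, for every $b$,*
$$\Phi_0(\mathbb Ew,b)\lesssim\mathbb E\Phi_\delta(w,b).$$

The proof uses leave-one-out identities for an expected inverse, a technique also found in Cohen et al. (2014) and Dereziński et al. (2021). The second proposition needs no condition on leverage, but requires the weights to be reduced.

**Proposition 2.** *Let $z_d$ be independent non-degenerate normal variables with $s_d=\mathbb Ez_d^2$. Let $\kappa_d\in(0,1]$, and let $T$ be any set of indices. Put $w_d=\kappa_ds_d$ for $d\in T$, and $w_d=\kappa_dz_d^2$ otherwise. Then*
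$$\mathbb E\Phi_0(w,0)\lesssim\Big(1+\sum_{d\in T}\kappa_d\Big)\,\mathbb E\Phi_0(z^2,0).$$

## 4 Relation between the estimators in terms of the distance to OLS

In this section the variances may increase with the eigenvalues:
$$z_d\sim N(\theta_d,\sigma_d^2)\ \text{independent},\qquad \sigma_d>0,\qquad \sigma_d\le\sigma_i\ \text{ whenever }\lambda_d<\lambda_i.\tag{3}$$
This covers every fixed $\beta$. It also covers a random $\beta\sim N(0,\rho^2\mathbf I)$ independent of the noise, for which $\theta_d=0$ and $\sigma_d^2=\sigma^2+\rho^2\lambda_d$.

To combine Propositions 1 and 2, we need factors $\kappa_d$ that dominate the square of a polynomial. They must also have a small sum over the coordinates whose leverage is high *after* reweighting. Such factors exist for every spectrum.

**Proposition 3.** *Let $1\le m\le L$. There are $p\in\Omega_{L-m}$ and $\kappa_d\in(0,1]$, determined by $L$, $m$ and the eigenvalues, with the following properties.*

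1. *$p(\lambda_d)^2\le\kappa_d$ for all $d$.*
2. *Let $\sigma_d$ be as in (3), $\nu_d=\kappa_d\sigma_d^2$ and $T=\{d:h_d(\nu)>2/5\}$, with leverages computed for $\delta=0$. Then $\sum_{d\in T}\kappa_d\le20(m+2)$.*

**Theorem 1.** *There is an absolute constant $K$ such that, under (3), for all $1\le m\le L$,*
$$\frac{\Delta^{\rm lin}_{2L-m}}{Km}\le\Delta_L\le\Delta_L^{\rm lin}.$$

*Proof.* The upper bound follows by exchanging the minimum and the expectation in (1).

For the lower bound, take $p,\kappa,\nu,T$ from Proposition 3 and $w$ from Proposition 2. Then $\mathbb Ew_d=\kappa_ds_d$ for all $d$. Since $pQ\in\Omega_{2L-m}$ for every $Q\in\Omega_L$,
$$\Delta^{\rm lin}_{2L-m}\le\min_{Q\in\Omega_L}\sum_ds_d\,p(\lambda_d)^2Q(\lambda_d)^2\le\Phi_0(\mathbb Ew,0).$$
A penalty can only lower the leverages, and $w_d\ge\nu_d$ on $T$. Proposition 1 thus applies for every $\delta>0$, with $J=T^c$ and $\mu_d=\theta_d/\sigma_d$. Letting $\delta\downarrow0$ and then applying Proposition 2, we obtain
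$$\Phi_0(\mathbb Ew,0)\lesssim\mathbb E\Phi_0(w,0)\lesssim m\,\Delta_L.\qquad\square$$

With $m=1$, any accuracy $\eta$ that PLS reaches with $L$ components is reached, up to $K\eta$, by a linear estimator with $2L-1$ terms. With $m=L$, the gain of PLS at equal order is at most $KL$.

The theorem also gives a converse to the bound of del Val et al. (2023). Their result is
$$\mathrm{NED}_L:=\frac{\|\hat\beta^{(L)}_{\rm PLS}-\hat\beta_{\rm OLS}\|_\Sigma^2}{\|\hat\beta_{\rm OLS}\|_\Sigma^2}\le C_L,\qquad C_n=\min_{Q\in\Omega_n}\sum_dQ(\lambda_d)^2.$$

**Corollary 1.** *If $z/\|z\|$ is uniformly distributed on the sphere, then, for every spectrum,*
$$\frac{C_{2L-1}}{KD}\le\mathbb E\,\mathrm{NED}_L\le\frac{C_L}{D}.$$

*Proof.* $\mathrm{NED}_L$ depends only on $z/\|z\|$, so we may take $z\sim N(0,\mathbf I)$. The norm and the direction of $z$ are then independent. Hence $\Delta_L=D\,\mathbb E\,\mathrm{NED}_L$, while $\Delta_n^{\rm lin}=C_n$. $\square$

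## 5 Relation between the estimators in terms of the prediction risk

We return to a fixed $\beta$ and a common variance $\sigma^2$. PLS does not minimize the prediction error, so $R_L$ is not the value of a fitting problem. It does, however, control one, whose target keeps the strong coordinates and discards the weak ones.

**Proposition 4.** *Let $b_d=1$ if $|\theta_d|\le\sigma$, and $b_d=0$ otherwise. Then $R_L\ge\sigma^2L/4$, and*
$$\sum_d\min(\theta_d^2,\sigma^2)+\mathbb E\Phi_0(z^2,b)\lesssim R_L.$$

The first inequality rests on the oscillation of the PLS shrinkage factors described by Butler and Denham (2000).

Multiplying by the polynomial $p$ of Proposition 3 could add too much variance. We use instead a multiplier that is close to one at most eigenvalues.

**Proposition 5.** *For every $\delta>0$ there are $\kappa_d\in(0,1]$ and $F\in\Omega_{4L}$ such that*
$$h_d(\kappa)\le2/5\quad\text{and}\quad F(\lambda_d)^2\lesssim\kappa_d\quad\text{for all }d,\qquad\sum_d(1-F(\lambda_d))^2\lesssim L.$$

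The weights are a version of the coherence-reducing weights of Cohen et al. (2015). The construction of $F$ uses a partition argument known from the paving of nonnegative matrices (Berman et al., 1988).

**Theorem 2.** *There is an absolute constant $K$ such that, for all $\mathbf X$, $\beta$, $\sigma>0$ and $L\ge1$,*
$$R^{\rm lin}_{5L}\le KR_L.$$

*Proof.* By scaling, let $\sigma=1$. Fix $\delta>0$, and take $b,\kappa,F$ from Propositions 4 and 5. Apply Proposition 1 with $J=\{1,\dots,D\}$, $\nu=\kappa$ and $w_d=\kappa_dz_d^2\le z_d^2$. It gives a non-random $Q\in\Omega_L$ with
$$\sum_d\kappa_ds_d(Q(\lambda_d)-b_d)^2\lesssim\mathbb E\Phi_\delta(z^2,b).$$
We have $FQ\in\Omega_{5L}$ and $1-FQ=(1-F)+F(1-Q)$. With all polynomials evaluated at $\lambda_d$,
$$\begin{aligned}\theta_d^2(FQ)^2+(1-FQ)^2&\lesssim(1-F)^2+\kappa_d\big[\theta_d^2Q^2+(1-Q)^2\big]\\&\le(1-F)^2+2\kappa_ds_d(Q-b_d)^2+2\min(\theta_d^2,1).\end{aligned}$$
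The last step uses $Q^2\le2(Q-1)^2+2$ if $b_d=1$, and $(1-Q)^2\le2Q^2+2$ if $b_d=0$. Summing over $d$,
$$R_{5L}^{\rm lin}\lesssim L+\mathbb E\Phi_\delta(z^2,b)+\sum_d\min(\theta_d^2,1).$$
Let $\delta\downarrow0$ and apply Proposition 4. $\square$

## 6 Extremal designs

Let $\sigma=1$. Any positive eigenvalues and any means $\theta_d$ are realized by a diagonal design. The factor two comes from distant, tight pairs of eigenvalues. A polynomial of low degree needs only one root for each pair. If its degree on the rest of the spectrum is raised by one, it needs two.

**Proposition 6.** *Fix a regression problem and integers $n\ge1$ and $k\ge0$. Append the eigenvalues $A(i\pm A^{-n-1/2})$, $i=1,\dots,k$, with zero means. Denote the quantities of the enlarged problem by a tilde. As $A\to\infty$,*
$$\limsup\tilde\Delta_{n+k}\le\Delta_n,\qquad\liminf\tilde\Delta^{\rm lin}_{n+2k}\ge\Delta_n^{\rm lin}.$$

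**Theorem 3.**

1. *For $1\le m\le L$, there is a problem with $\beta=0$ in which $\Delta^{\rm lin}_{2L-m}\ge m\Delta_L>0$.*
2. *For $1\le m<L$, there is a problem in which $R^{\rm lin}_{2L-m-1}\ge mR_L>0$.*

*Proof.* (1) Take $\lambda_j=a+\cos(j\pi/m)$ and $\theta_j=0$ for $j=0,\dots,m$, with $a>2$. Let $\ell_j$ be the Lagrange basis for these points. The only constraint on the values of $Q\in\Omega_m$ is $\sum_j\ell_j(0)Q(\lambda_j)=1$. Hence
$$\min_{Q\in\Omega_m}\sum_jw_jQ(\lambda_j)^2=\Big(\sum_j\ell_j(0)^2/w_j\Big)^{-1},\tag{4}$$
the formula for the next-to-last step studied by Liesen and Tichý (2004).

The variable $g^{-2}$ is stable with index $1/2$: the sum $\sum_jc_j^2g_j^{-2}$ has the law of $(\sum_j|c_j|)^2g^{-2}$ (Feller, 1971). Therefore
$$\Delta_m=\Big(\sum_j|\ell_j(0)|\Big)^{-2},\qquad\Delta_m^{\rm lin}=\Big(\sum_j\ell_j(0)^2\Big)^{-1}.$$
The numbers $\lambda_j|\ell_j(0)|$ are proportional to the absolute barycentric weights of the Chebyshev extreme points, which are $\frac12,1,\dots,1,\frac12$ (Berrut & Trefethen, 2004). Thus, as $a\to\infty$,
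$$\Delta^{\rm lin}_m/\Delta_m\to\frac{m^2}{m-1/2}>m+\frac12.$$
Fix a large $a$, and apply Proposition 6 with $n=m$ and $k=L-m$.

(2) To the same $m+1$ points add an eigenvalue $x\in(0,1)$ with mean $\theta_*$. Put
$$c_j=\frac{x|\ell_j(0)|}{\lambda_j-x},\qquad B=\Big(\sum_jc_j\Big)^{-2}.$$
Using the polynomials $(1-t/x)Q(t)$ with $Q\in\Omega_m$, the argument above gives $\Delta_{m+1}\le B$. Formula (4) for the $m+2$ points gives $\Delta^{\rm lin}_{m+1}\to(\sum_jc_j^2)^{-1}$ as $\theta_*\to\infty$. For a fixed large $a$, this limit is at least $(m+\frac12)B$, uniformly in $x\in(0,1)$.

Apply Proposition 6 with $n=m+1$ and $k=L-m-1$. For each $x$, it gives a problem with $D=2L-m$ and
$$\Delta_L\le B+1,\qquad\Delta^{\rm lin}_{2L-m-1}\ge(m+\tfrac12)B-1.$$
The risk of OLS is $D$. By the triangle inequality,
$$\sqrt{R_L}\le\sqrt{\Delta_L}+\sqrt D,\qquad\sqrt{R^{\rm lin}_{2L-m-1}}\ge\sqrt{\Delta^{\rm lin}_{2L-m-1}}-\sqrt D.$$
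As $x\to0$, $B\to\infty$ while $D$ stays fixed, and the claim follows. $\square$

Theorems 1 and 3 determine the whole trade-off between the number of terms and the distance to OLS.

**Corollary 2.** *For $1\le m\le L$, the supremum over all problems with $\Delta_L>0$ satisfies*
$$m\le\sup_{\mathbf X,\beta,\sigma}\frac{\Delta^{\rm lin}_{2L-m}}{\Delta_L}\le Km.$$

In particular, for fixed $\eta\in(0,1]$, linear estimators of order $(2-\eta)L$ can lose a factor of order $\eta L$. By Theorem 3, the same is true for the prediction risk.

## 7 Conclusions

Up to an absolute constant in the mean squared distance to OLS, fitting the Krylov coefficients to the response saves at most half of the components. There are designs in which it saves essentially that much. For responses with uniformly distributed direction, the eigenvalue bound of del Val et al. (2023), divided by $D$, thus predicts the number of components needed within a factor two, again up to a constant in the accuracy.

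In prediction, PLS can outperform every linear Krylov estimator of the same order by a factor $L-1$. It cannot outperform the best one of order $5L$ by more than a constant. The smallest multiple of $L$ with this property lies between two and five, and we have not determined it. The results assume Gaussian noise and a non-random $L$, and the constants have not been optimized.

## Appendix: Proofs

We use the following fact. If $Z\sim N(\mu,1)$ and $s=1+\mu^2$, then
$$\text{the density of $Z$ is}\ \lesssim1/s\ \text{ on }\ |t|\le\sqrt s/2.\tag{5}$$
This is clear for $|\mu|\le1$. Otherwise, $|t-\mu|\ge|\mu|/4$ on that interval. It follows that $\mathbb P(|Z|\le r\sqrt s)\le K_0r$ for all $r>0$, with an absolute constant $K_0$.

**Proof of Proposition 1.** *Step 1: scalar estimates.* For $\tau\ge0$, let
$$\varphi_\mu(\tau)=\mathbb E\frac1{1+\tau Z^2},\qquad\psi_\mu(\tau)=\mathbb E\frac{Z^2}{(1+\tau Z^2)^2}.$$
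If $f=q/(1+\tau Z^2)$, where $(q,\tau)$ is random and independent of $Z$, the Cauchy–Schwarz inequality gives
$$(\mathbb Ef)^2=\big(\mathbb E\,q\varphi_\mu(\tau)\big)^2\le\mathbb E[Z^2f^2]\;\mathbb E\frac{\varphi_\mu(\tau)^2}{\psi_\mu(\tau)}.\tag{6}$$

We claim that, uniformly in $\mu$,
$$s\,\varphi_\mu(\tau)^2/\psi_\mu(\tau)\lesssim1+\sqrt\tau.\tag{7}$$
Put $r=\min(1/2,\tau^{-1/2})$ and $P_r=\mathbb P(|Z|\le r)$. By Cauchy–Schwarz,
$$\varphi_\mu\le P_r+\big(\psi_\mu\,\mathbb E[Z^{-2};|Z|>r]\big)^{1/2}.$$
By (5), $\mathbb E[Z^{-2};|Z|>r]\lesssim1/(sr)$ and $P_r\lesssim r/s$. The density of $|Z|$ is proportional to $e^{-t^2/2}\cosh(\mu t)$, so $\mathbb P(r<|Z|\le2r)\ge P_r/2$. On this event $\tau Z^2\le4$, which gives $\psi_\mu\ge r^2P_r/50$. Hence $P_r^2\lesssim\psi_\mu/(sr)$, and (7) follows.

For $\mu=0$, rescaling the integrals shows that, as $\tau\to\infty$,
$$\varphi_0\sim\sqrt{\pi/2}\;\tau^{-1/2},\qquad\psi_0\sim\tfrac12\sqrt{\pi/2}\;\tau^{-3/2}.$$
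Thus $\varphi_0^2/\psi_0\sim2\tau\varphi_0$. By continuity, there is an absolute constant $a\ge1$ such that, for all $\tau\ge0$,
$$\varphi_0^2/\psi_0\le a+\tfrac94\tau\varphi_0,\qquad\sqrt\tau\lesssim1+\tau\varphi_0.\tag{8}$$

*Step 2: centered weights.* Let $\omega_d=g_d^2$ for $d\in J$ and $\omega_d=1$ otherwise, and put $w_d^0=\nu_d\omega_d$. Identify $V$ with $\mathbb R^L$ through a basis that is orthonormal for $\|\cdot\|_\nu$. Let $\mathbf x_d$ represent the functional $v\mapsto\sqrt{\nu_d}\,v(\lambda_d)$. Let $\mathbf A\succ0$ represent the form $\delta\sum_dv(\lambda_d)^2$. Then
$$\mathbf A+\sum_d\mathbf x_d\mathbf x_d^\top=\mathbf I,\qquad\|\mathbf x_d\|^2=h_d(\nu).$$
The matrix $\mathbf G=(\mathbf A+\sum_d\omega_d\mathbf x_d\mathbf x_d^\top)^{-1}$ is bounded by $\mathbf A^{-1}$. Let $\gamma<\infty$ be the largest eigenvalue of $\mathbb E\mathbf G$, with unit eigenvector $\mathbf e$, and put $\mathbf f=\mathbf G\mathbf e$.

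Fix $d\in J$, and let $\tau_d^0=\nu_d\tau_d(w^0)$. By (2),
$$\mathbb E\,\tau_d^0\varphi_0(\tau_d^0)=\mathbf x_d^\top(\mathbb E\mathbf G)\mathbf x_d\le2\gamma/5.\tag{9}$$
By Sherman–Morrison, $\mathbf x_d^\top\mathbf f=q/(1+\tau_d^0g_d^2)$, with $(q,\tau_d^0)$ independent of $g_d$. So (6), (8) and (9) give
$$(\mathbb E\,\mathbf x_d^\top\mathbf f)^2\le(a+0.9\gamma)\,\mathbb E[\omega_d(\mathbf x_d^\top\mathbf f)^2].$$
Jensen's inequality gives the same bound for $d\notin J$, and also $(\mathbb E\mathbf f)^\top\mathbf A(\mathbb E\mathbf f)\le\mathbb E\,\mathbf f^\top\mathbf A\mathbf f$. Adding these inequalities,
$$\gamma^2=\|\mathbb E\mathbf f\|^2\le(a+0.9\gamma)\,\mathbb E\,\mathbf f^\top\mathbf G^{-1}\mathbf f=(a+0.9\gamma)\gamma.$$
Hence $\gamma\le10a$. By (8) and (9), $\mathbb E\sqrt{\tau_d^0}\lesssim1$ for all $d\in J$.

*Step 3: arbitrary means.* The variable $|\mu+g|$ is stochastically larger than $|g|$. Since the weights are independent and $\tau_d$ is non-increasing in each of them, $\mathbb E\sqrt{\nu_d\tau_d(w)}\lesssim1$ for $d\in J$.

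Comparison with the constant polynomial gives $\delta\sum_d(Q^w(\lambda_d)-1)^2\le\sum_dw_d(1-b_d)^2$. Therefore $\bar Q=\mathbb EQ^w$ exists and belongs to $\Omega_L$. For $d\in J$, (2), (6) and (7) give
$$(\mathbb Ew_d)\,(\bar Q(\lambda_d)-b_d)^2\lesssim\mathbb E\big[w_d(Q^w(\lambda_d)-b_d)^2\big].$$
For $d\notin J$, this is Jensen's inequality. Summing over $d$ completes the proof. $\square$

**Proof of Proposition 2.** Condition on the $z_d$ with $d\notin T$. This fixes $w$, $\rho_d=Q^w(\lambda_d)$ and $\Phi=\Phi_0(w,0)=\sum_dw_d\rho_d^2$. By the normal equations, $\Phi=\sum_dw_d\rho_dQ(\lambda_d)$ for every $Q\in\Omega_L$. Since $w_d\le z_d^2$ outside $T$, Cauchy–Schwarz gives
$$\Phi^2\le\Phi_0(z^2,0)\sum_d\frac{w_d^2\rho_d^2}{z_d^2}\le\Phi_0(z^2,0)\Big(\Phi+\sum_{d\in T}Y_d^2\Big),\qquad Y_d=\frac{\kappa_ds_d|\rho_d|}{|z_d|}.$$
Put $c_d=\kappa_d\sqrt{s_d}\,|\rho_d|$, $c=\sum_{d\in T}c_d$ and $U=\sum_{d\in T}\kappa_d$. Then $c^2\le U\Phi$, and $\mathbb P(Y_d>t)\le K_0c_d/t$.

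If $c=0$, then $\Phi\le\Phi_0(z^2,0)$. Otherwise, with $t_0=4K_0c$,
$$\mathbb P\Big(\sum_{d\in T}Y_d^2\ge t_0^2\Big)\le t_0^{-2}\sum_{d\in T}\mathbb E\min(Y_d^2,t_0^2)\le\frac{2K_0c}{t_0}=\frac12.$$
So $\Phi\le(1+16K_0^2U)\,\Phi_0(z^2,0)$ with conditional probability at least $1/2$. Taking expectations proves the claim. $\square$

**Proof of Proposition 3.** Choose Fekete points of the spectrum, that is, eigenvalues $t_0<\dots<t_L$ that maximize $\prod_{i<k}(t_k-t_i)$. Replacing one of them by another eigenvalue cannot increase the absolute value of this product. Hence their Lagrange basis satisfies $|\ell_k(\lambda_d)|\le1$ for all $k$ and $d$. Define
$$p(t)=\prod_{k>m}\Big(1-\frac t{t_k}\Big),\qquad\alpha=\sum_{k>m}\frac1{t_k},\qquad\kappa_d=(1+\alpha\lambda_d)^{-2}.$$

*Property 1.* On $[0,t_m]$ we have $0\le p(t)\le e^{-\alpha t}\le(1+\alpha t)^{-1}$. For an eigenvalue $\lambda\ge t_m$, since $m\ge1$,
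$$1\ge|\ell_m(\lambda)|=\frac{|p(\lambda)|}{p(t_m)}\prod_{k<m}\frac{\lambda-t_k}{t_m-t_k}\ge|p(\lambda)|(1+\alpha t_m)\frac\lambda{t_m}\ge|p(\lambda)|(1+\alpha\lambda).$$

*Property 2.* Fix $x>0$ and put $n_x=m+1+\alpha x\ge2$. We first show that
$$\#\{d\in T:\lambda_d\le x\}\le20n_x.\tag{10}$$
By the definition of $\alpha$,
$$\#\{k:t_k\le2x\}\le2n_x,\qquad\sum_{t_k>2x}x/t_k\le n_x.$$
Let $j=\lceil n_x\rceil+2$. Let $V_0\subset V$ consist of the polynomials that are divisible by $t^j$ and vanish at every $t_k\le2x$. Its codimension is at most $2n_x+j-1\le4n_x$.

For $v\in V_0$, interpolation of the polynomial $v(t)/t^j$ gives
$$v(\lambda_d)=\sum_{t_k>2x}(\lambda_d/t_k)^j\,v(t_k)\,\ell_k(\lambda_d).$$
Choose indices $d_k$ with $\lambda_{d_k}=t_k$. By (3), and because $t/(1+\alpha t)$ is increasing, $\lambda_d\sqrt{\nu_d}\le t_k\sqrt{\nu_{d_k}}$ whenever $\lambda_d<t_k$. For $\lambda_d\le x$, Cauchy–Schwarz therefore yields
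$$\nu_dv(\lambda_d)^2\le\|v\|_\nu^2\sum_{t_k>2x}(x/t_k)^{2j-2}\le2^{3-2j}n_x\|v\|_\nu^2\le\tfrac15\|v\|_\nu^2.$$

The kernel $\Gamma_\nu$ is the sum of the kernels of $V_0$ and of its orthogonal complement. The first contributes at most $1/5$ to $h_d(\nu)$ when $\lambda_d\le x$. The second must then contribute more than $1/5$ for each index counted in (10). Its contributions over all $d$ sum to the codimension of $V_0$, and (10) follows.

Finally, $\kappa_d=\int_{\alpha\lambda_d}^\infty2(1+r)^{-3}dr$. If $\alpha>0$, (10) gives
$$\sum_{d\in T}\kappa_d\le\int_0^\infty\frac{40(m+1+r)}{(1+r)^3}\,dr=20(m+2).$$
If $\alpha=0$, it gives $|T|\le20(m+1)$ directly. $\square$

**Proof of Proposition 4.** Let $\sigma=1$, and choose the signs of the eigenvectors so that $\theta_d\ge0$. Fix $d$, condition on the other coordinates, and write $z_d=z=\theta+g$. By (2), $\hat Q(\lambda_d)=q/(1+\tau z^2)$ with $q$ and $\tau$ fixed. The error in this coordinate is
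$$\xi=g-\rho(z),\qquad\rho(z)=\frac{qz}{1+\tau z^2}.$$

If $q\le0$, then $\xi\ge g$ on $\{g>0\}$, so $\mathbb E\xi^2\ge1/2$. Since $q$ has the sign of $\hat Q(\lambda_d)$, it follows that $R_L\ge\frac12\mathbb E|S|$, where $S=\{d:\hat Q(\lambda_d)\le0\}$. If $2|S|<L$, the polynomial $v(t)=t\prod_{d\in S}(t-\lambda_d)^2$ belongs to $V$. Almost surely it then satisfies $\sum_dz_d^2\hat Q(\lambda_d)v(\lambda_d)>0$, contrary to the normal equations. Hence $R_L\ge L/4$.

For the second claim it suffices to show, conditionally, that
$$\min(\theta^2,1)+\mathbb E\,z^2(\hat Q(\lambda_d)-b_d)^2\lesssim\mathbb E\xi^2.$$

Suppose that $\theta>1$, so $b_d=0$. If $q>0$, then $\xi\le g<0$ on $\{-1<g<0\}$. Together with the case $q\le0$, this gives $1\lesssim\mathbb E\xi^2$. Consequently $\mathbb E\rho(z)^2\le2\mathbb E\xi^2+2\lesssim\mathbb E\xi^2$, as required.

Suppose that $\theta\le1$, so $b_d=1$. The function $f(z)=z-\rho(z)$ is odd, and $\xi=f(z)-\theta$. With $\phi$ the standard normal density,
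$$\mathbb E\xi^2\ge\int_0^\infty\big[(f(t)-\theta)^2+(f(t)+\theta)^2\big]\phi(t+\theta)\,dt\ge2\theta^2\,\mathbb P(g>1).$$
Hence $\mathbb E\,z^2(\hat Q(\lambda_d)-1)^2=\mathbb Ef(z)^2\le2\mathbb E\xi^2+2\theta^2\lesssim\mathbb E\xi^2$. $\square$

**Proof of Proposition 5.** Since $\delta>0$, the leverages are continuous on $[0,1]^D$. The set on which all of them are at most $2/5$ is compact and contains zero. Let $\kappa$ maximize $\sum_d\kappa_d$ over this set, and put $T=\{d:\kappa_d<1\}$. Raising one weight does not raise the other leverages, so $h_d(\kappa)=2/5$ on $T$. In particular, every $\kappa_d$ is positive and $|T|\le5L/2$.

Let $H_{di}=\sqrt{\kappa_d\kappa_i}\,\Gamma_\kappa(\lambda_d,\lambda_i)$. The reproducing property gives $\sum_iH_{di}^2\le H_{dd}=h_d(\kappa)$. Choose a partition $T=T_1\cup T_2$ that maximizes $\sum_{d\in T_1,i\in T_2}H_{di}^2$. Moving one index to the other class cannot increase this sum. Thus, for $d\in T_j$,
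$$\sum_{i\in T_j\setminus\{d\}}H_{di}^2\le\frac12\Big(\frac25-\frac4{25}\Big)=\frac3{25},\qquad H_{dd}^2=\frac4{25}.$$
By diagonal dominance, the system $\sum_{i\in T_j}H_{di}^2c_i=\kappa_d$, $d\in T_j$, has a solution with $|c_i|\le25$. Define
$$f_j(t)=\sum_{i\in T_j}c_i\kappa_i\Gamma_\kappa(t,\lambda_i)^2,\qquad F=(1-f_1)(1-f_2)\in\Omega_{4L}.$$
For every $d$ we have $\kappa_df_j(\lambda_d)=\sum_{i\in T_j}H_{di}^2c_i$. So $f_j(\lambda_d)=1$ on $T_j$, and $F(\lambda_d)=0$ on $T$.

Outside $T$ we have $\kappa_d=1$ and $|f_j(\lambda_d)|\le25H_{dd}\le10$. There, $|F(\lambda_d)|\le121$ and $|1-F(\lambda_d)|\le300H_{dd}$. Hence $F(\lambda_d)^2\lesssim\kappa_d$ for all $d$, and
$$\sum_d(1-F(\lambda_d))^2\lesssim|T|+\sum_dH_{dd}\lesssim L.\qquad\square$$

**Proof of Proposition 6.** The case $k=0$ is trivial. Put $\eta=A^{-n-1/2}$, and let $\hat Q\in\Omega_n$ be the PLS polynomial of the original problem. The polynomial
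$$\hat Q(t)\prod_{i=1}^k\Big(1-\frac t{iA}\Big)\in\Omega_{n+k}$$
converges to $\hat Q$ at the original eigenvalues. For each realization, it is $O(A^n\eta)=o(1)$ at the new ones. The minimum in (1) is bounded by $\sum_dz_d^2$, which does not depend on $A$. The reverse Fatou lemma gives the first inequality.

For the second, let $P\in\Omega_{n+2k}$ attain $\tilde\Delta^{\rm lin}_{n+2k}$. Comparison with the constant polynomial shows that $P=O(1)$ at every eigenvalue. Put
$$\omega(x)=\prod_{i=1}^k\Big(1-\frac x{i-\eta}\Big)\Big(1-\frac x{i+\eta}\Big),$$
and let $Q\in\Omega_n$ be the Taylor polynomial of order $n$ of $P(t)/\omega(t/A)$ at zero. Then
$$P(t)=Q(t)\,\omega(t/A)+t^{n+1}r(t/A),\qquad\deg r<2k.$$
Evaluating at the new eigenvalues gives $r(i\pm\eta)=O(A^{-n-1})$. The Lagrange basis for the points $i\pm\eta$ is $O(1/\eta)$ on $[0,1]$, so $r=O(A^{-1/2})$ there. At the original eigenvalues $\omega(\lambda_d/A)\to1$, and therefore $P(\lambda_d)=Q(\lambda_d)+o(1)$. Summing over these eigenvalues only,
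$$\tilde\Delta^{\rm lin}_{n+2k}\ge\sum_ds_dQ(\lambda_d)^2-o(1)\ge\Delta_n^{\rm lin}-o(1).\qquad\square$$

## References

Berman, K., Halpern, H., Kaftal, V., & Weiss, G. (1988). Matrix norm inequalities and the relative Dixmier property. *Integral Equations and Operator Theory*, 11.

Berrut, J.-P., & Trefethen, L. N. (2004). Barycentric Lagrange interpolation. *SIAM Review*, 46.

Blazère, M., Gamboa, F., & Loubes, J.-M. (2014). PLS: a new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.

Butler, N. A., & Denham, M. C. (2000). The peculiar shrinkage properties of partial least squares regression. *Journal of the Royal Statistical Society B*, 62.

Castelli, L., Gannaz, I., & Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

Cohen, M. B., Kyng, R., Pachocki, J. W., Peng, R., & Rao, A. (2014). Preconditioning in expectation. arXiv:1401.6236.

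Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. *Proceedings of ITCS*.

Deift, P., & Trogdon, T. (2021). The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. *Quarterly of Applied Mathematics*, 79.

del Val, D., Berrendero, J. R., & Suárez, A. (2023). Relation between PLS and OLS regression in terms of the eigenvalue distribution of the regressor covariance matrix. arXiv:2312.01379.

Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Dereziński, M., Liao, Z., Dobriban, E., & Mahoney, M. W. (2021). Sparse sketches with small inversion bias. arXiv:2011.10695.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33.

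Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics – Simulation and Computation*, 17.

Hucker, L., Reiß, M., & Stark, T. (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

Liesen, J., & Tichý, P. (2004). The worst-case GMRES for normal matrices. *BIT Numerical Mathematics*, 44.

Lu, T., Goodhill, G. J., & Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Paquette, E., & Trogdon, T. (2023). Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Communications on Pure and Applied Mathematics*, 76.

Pedregosa, F., & Scieur, D. (2020). Average-case acceleration through spectral density estimation. arXiv:2002.04756.

Phatak, A., & de Hoog, F. (2002). Exploiting the connection between PLS, Lanczos methods and conjugate gradients. *Journal of Chemometrics*, 16.

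Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
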